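# Granger Causality Beyond Sparse Recovery: Detection of Fixed-Strength Links in Long Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic guarantees for Granger causality in autoregressions of large order $p$ usually rest on recovering a $k$-sparse coefficient vector from $n\gtrsim k\log p$ responses. We show that detection is possible far outside this regime. The data are one stationary bivariate Gaussian record of length $T=n+p$, including the initial values, with a well-conditioned covariance matrix. We construct a test that consistently detects every link of fixed $\ell_2$ strength with at most $T/(\log T)^B$ nonzero lags, at unknown positions, once $n\ge(\log T)^B$. Here $B$ depends only on the strength and the conditioning. All other coefficients may be dense. We also prove a converse for all tests. If $n=o(\sqrt p)$, then for almost all orders $p$, links of a small fixed strength that may use all $p$ lags cannot be distinguished from independence. If the process need not have order exactly $p$, this holds for all $n\le p$ as $p\to\infty$. In these regimes, and for $n\ge(\log T)^B$, the largest detectable number of nonzero lags is therefore $p$ up to a polylogarithmic factor.

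## I. Introduction

A series $y_t$ has a Granger causal (GC) influence on $x_t$ if its past improves the prediction of $x_t$ [1], [2]. To test this, one must first account for what the past of $x_t$ already explains. When the memory is comparable to the length of the record, that adjustment involves more coefficients than there are regression equations.

The usual remedy is sparsity. Building on [4], Das and Babadi [3] compare the LASSO prediction errors of the full and reduced models of a bivariate autoregression (BVAR) of order $p$. Their statistic separates the hypotheses if the entire equation for $x_t$ has $k\lesssim n/\log p$ nonzero coefficients and the link has squared norm at least of order $k\log p/n$. Their converse concerns that statistic only, and they ask for necessary conditions that apply to every test.

Post-selection and de-biased GC tests also assume exact or approximate sparsity [5]–[7]. The model-free test of Shi and Shah [8] requires consistent nuisance regressions, and with no restrictions at all, testing is impossible [9], [10]. In regression with independent rows, detection boundaries are known [11], and a dense nuisance vector can be handled if a row of the design's precision matrix is sparse [12]. These results leave open whether a GC link can be detected in a long autoregression that is too dense to be fitted.

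We answer this question for well-conditioned Gaussian records of length $T=n+p$ and links of fixed strength.

1. Polylogarithmically many responses suffice to detect any link with at most $T/\mathrm{polylog}\,T$ nonzero lags (Theorem 1). No sparsity or decay is required of the autoregressive or feedback coefficients.
2. A restriction on the link is necessary for every test (Theorem 2). Fully dense links of strength $1/50$ are undetectable for almost all $p$ when $n=o(\sqrt p)$. They are undetectable for all large $p\ge n$ when the order of the process is unrestricted.

For example, with $n=p^{0.01}$, a link on $p^{0.99}$ unknown lags is detectable in the presence of $3p$ dense nuisance coefficients. A link on all $p$ lags need not be.

We approximate a functional by a polynomial and then estimate the polynomial with little bias, following [13], [14] and, for inverse covariance matrices, Kong and Valiant [15]. Those works have independent observations. Here, products of covariances at lags close to $T$ must be estimated from a single path. We do so by combining spectral factorization with Hermite polynomials anchored at the ends of the record. The unknown support is selected without sample splitting, by comparing successive derivatives of a Gaussian polynomial. Related comparisons appear in work on polynomial threshold functions [16], [17].

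Section II formulates the problem, Section III gives the main results, and Section IV concludes. The appendices construct and analyze the estimators.

## II. Background and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_0$ for the number of nonzero entries. Convolution is denoted by $*$, and $\hat a(\lambda)=\sum_j a(j)e^{-\mathrm ij\lambda}$.

### A. Granger Causality in a Bivariate Regression

We observe $\mathbf z=(x_t,y_t)_{t=1}^T$ from a centered stationary Gaussian process, where $T=n+p$ and $n,p\ge1$. The population least squares regression of order $p$ is
$$x_t=\sum_{j=1}^p\theta_{(1),j}\,x_{t-j}+\sum_{j=1}^p\theta_{(2),j}\,y_{t-j}+\epsilon_t .$$
As in [3], the record provides $p$ initial values and $n$ responses. We call $\boldsymbol\theta_{(2)}$ the *link* and test
$$H_0:\boldsymbol\theta_{(2)}=\mathbf 0\qquad\text{against}\qquad H_1:\ \|\boldsymbol\theta_{(2)}\|\ge\rho,\quad\|\boldsymbol\theta_{(2)}\|_0\le s .$$
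For a BVAR($p$) process, $H_0$ is Granger non-causality. For a class $\mathcal C$ of laws, let $\mathcal R(\mathcal C;s,\rho)$ be the infimum over all tests of the worst-case type I error plus the worst-case type II error in $\mathcal C$. Guessing achieves the value $1$.

### B. The Score of the Reduced Model

Let $r(j)=\mathbb E x_tx_{t-j}$ and $\gamma(j)=\mathbb E x_ty_{t-j}$. Let $\mathbf C$, with blocks $\mathbf C_{ab}$, be the covariance matrix of the $2p$ regressors. Write the residual of $x_t$ on its own $p$ lags as $\sum_{i=0}^p\alpha_ix_{t-i}$, with $\alpha_0=1$. Its covariance with $y_{t-j}$ is $g_j=(\alpha*\gamma)(j)$, and the normal equations give
$$\mathbf g=(g_j)_{j=1}^p=(\mathbf C_{22}-\mathbf C_{21}\mathbf C_{11}^{-1}\mathbf C_{12})\,\boldsymbol\theta_{(2)}.\tag{1}$$

Given an eigenvalue bound $M$, we approximate $\mathbf g$ by a polynomial in the covariances. Let $\alpha^{(0)}$ be the unit impulse at $0$. Updating only the entries $1\le j\le p$, set
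$$\alpha^{(l+1)}_j=\alpha^{(l)}_j-M^{-1}(r*\alpha^{(l)})(j),\qquad h_j=(\alpha^{(L)}*\gamma)(j).\tag{2}$$

### C. The Test Statistic

Appendix A constructs polynomials $Q_j(\mathbf z)$ of degree at most $d=4L+4$ that estimate $h_j^2$. Let $\nabla^kQ_j$ be the tensor of $k$th derivatives with respect to the data. For tuning constants $\kappa$ and $\beta$, define
$$V_j^2=\sum_{k=0}^d\kappa^{2k}\|\nabla^kQ_j\|^2,\qquad \widetilde w_j=\min\{1,V_j/\beta\},\qquad\mathcal T=\sum_{j=1}^p\widetilde w_jQ_j .\tag{3}$$
Selecting lags by the size of $Q_j$ would also select its noise. The derivatives in (3) make the weights almost deterministic.

## III. Theoretical Results

### A. Key Assumption and Its Implications

**Assumption 1.** The covariance matrix $\boldsymbol\Sigma$ of the record satisfies $M^{-1}\mathbf I\preceq\boldsymbol\Sigma\preceq M\mathbf I$.

This holds whenever the eigenvalues of $2\pi$ times the spectral density lie in $[M^{-1},M]$. Bounds of that kind determine the constants in [3], [4]. Let $\mathcal G(M)$ be the class of centered stationary Gaussian records satisfying Assumption 1. Let $\mathcal B(M)\subset\mathcal G(M)$ consist of those generated by a stable BVAR($p$) process.

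Our main technical result is the following consequence of Assumption 1, proved in Appendices A and B.

**Proposition 1 (Lagwise Estimators).** *Fix $M\ge1$ and $L\ge1$. There is a constant $B_1\ge1$ with the following property, where $\Lambda=(\log T)^{B_1}$. For all large $T$ and $n\ge\Lambda$, there are real polynomials $Q_1,\dots,Q_p$ of degree at most $4L+4$, depending only on $n,p,M,L$, such that under every law in $\mathcal G(M)$,*
$$\sum_{j}(\mathbb EQ_j^2)^{1/2}\le\Lambda,\tag{4}$$
*and, for every deterministic $\mathbf w\in[0,1]^p$,*
$$\mathbb E\Big|\sum_jw_j(Q_j-h_j^2)\Big|\le\frac1{\log T}+\Lambda\Big(\frac1{\sqrt n}+\frac{\|\mathbf w\|_1}T\Big).\tag{5}$$

### B. Main Theoretical Results

**Theorem 1 (Main Theorem).** *For every $M\ge1$ and $\rho>0$ there is $B=B(M,\rho)$ such that, if*
$$T\ge B,\qquad n\ge(\log T)^B,\qquad s\le T/(\log T)^B,$$
*then $\mathcal R(\mathcal G(M);s,\rho)\le B/\log T$. The bound is attained by rejecting $H_0$ when $\mathcal T>\rho^2/(2M^2)$, with tuning that depends only on $n,p,M,\rho$.*

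*Proof.* We show that $\mathbf h$ separates the hypotheses, that the weights are stable, and that they retain the signal. Constants $C$ depend only on $M$ and $\rho$.

**Step 1.** Since $(r*\alpha)(j)=0$ for $1\le j\le p$, each iteration in (2) multiplies the error $\alpha^{(l)}-\alpha$ by $\mathbf I-\mathbf C_{11}/M$. This matrix has norm at most $1-M^{-2}$. The initial error $\mathbf a$ satisfies $\mathbf a^\top\mathbf C_{11}\mathbf a\le r(0)\le M$, so $\|\mathbf a\|\le M$. As $\|\mathbf C_{21}\|_{\rm op}\le M$,
$$\|\mathbf h-\mathbf g\|\le M^2(1-M^{-2})^L .$$
Choose $L$ so that this is at most $\rho/(10M)$.

Let $J$ be the support of the link. The Schur complement in (1) is at least $M^{-1}\mathbf I$. Hence $\langle\mathbf g,\boldsymbol\theta_{(2)}\rangle\ge\|\boldsymbol\theta_{(2)}\|^2/M$, and so $\|\mathbf g_J\|\ge\|\boldsymbol\theta_{(2)}\|/M$. It follows that
$$\|\mathbf h\|^2\le0.01\,\rho^2/M^2\ \text{ under }H_0,\qquad\|\mathbf h_J\|^2\ge0.81\,\rho^2/M^2\ \text{ under }H_1.\tag{6}$$

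**Step 2.** Take $\kappa=\Lambda\log T$ and $\beta=\kappa^{d+1}\Lambda/T$. Let $\mathbf D_j=(\kappa^k\nabla^kQ_j)_{k=0}^d$, so that $V_j=\|\mathbf D_j\|$, and put $\mu_j=\|\mathbb E\mathbf D_j\|$. Apply the Poincaré inequality (Lemma C.4) to each coordinate. Since $\nabla^{d+1}Q_j=0$,
$$\mathbb E\|\mathbf D_j-\mathbb E\mathbf D_j\|^2\le M\kappa^{-2}\,\mathbb EV_j^2 .$$
For large $T$ we have $\kappa^2\ge2M$, and therefore
$$\mathbb EQ_j^2\le\mathbb EV_j^2\le2\mu_j^2,\qquad\mathbb E(V_j-\mu_j)^2\le2M\mu_j^2/\kappa^2 .\tag{7}$$
The reverse inequality in Lemma C.4 gives $\mu_j\le C\kappa^d(\mathbb EQ_j^2)^{1/2}$.

Define the deterministic weights $w_j=\min\{1,\mu_j/\beta\}$. If $\mu_j=0$, then $Q_j\equiv0$. Otherwise, checking the cases $\mu_j\le\beta$ and $\mu_j>\beta$ shows that $|\widetilde w_j-w_j|\le|V_j-\mu_j|/\mu_j$. By (4), (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_j|\widetilde w_j-w_j|\,|Q_j|\le\frac{C\Lambda}\kappa,\qquad\|\mathbf w\|_1\le\frac{C\kappa^d\Lambda}\beta=\frac{CT}\kappa .\tag{8}$$

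**Step 3.** Let $w'_j=1$ for $j\in J$ and $w'_j=w_j$ otherwise. If $w_j<1$, then $\mu_j<\beta$, and (7) gives $\mathbb E|Q_j|\le2\beta$. Thus $\mathbb E\sum_j|w_j'-w_j||Q_j|\le2s\beta$. Combining this with (8), and with (5) applied to $\mathbf w'$,
$$\mathbb E\Big|\mathcal T-\sum_jw_j'h_j^2\Big|\le\frac C{\log T}+2s\beta+\frac\Lambda{\sqrt n}+\frac{\Lambda s}T\le\frac{C}{\log T}$$
when $B$ is large enough. The sum $\sum_jw'_jh_j^2$ lies between $\|\mathbf h_J\|^2$ and $\|\mathbf h\|^2$. The theorem follows from (6) and Markov's inequality. ∎

The restriction on $s$ cannot be removed. A random coherence between the two series can produce exactly the same data as a random spectrum shared by two independent series.

**Theorem 2 (Necessary Conditions for All Tests).** *There is an absolute constant $C$ such that the following hold.*

*(a) If $n\le p$, then $\mathcal R(\mathcal G(2);p,1/50)\ge1-C/p$.*

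*(b) Let $P\ge n^2$ be an integer. For all but a fraction at most $n/\sqrt P$ of the integers $p\in[P,2P)$,*
$$\mathcal R(\mathcal B(2);p,1/50)\ge1-C(n^2/P)^{1/4}.$$

*Both statements remain true if the two series are required to be independent under $H_0$.*

*Proof.* In part (a) put $P=p$. Let $\eta=1/10$ and choose an odd integer $N\in[3P,4P]$, so that $T<N$.

**Step 1: Two priors with the same data law.** For $1\le k\le(N-1)/2$, let $\boldsymbol\zeta_k\in\mathbb C^2$ be independent circular Gaussian vectors with covariances $\mathbf F_k$. Put $\boldsymbol\zeta_{-k}=\overline{\boldsymbol\zeta_k}$, and let $\boldsymbol\zeta_0$ be an independent real standard normal vector. The process
$$(x_t,y_t)^\top=N^{-1/2}\sum_k\boldsymbol\zeta_ke^{2\pi\mathrm ikt/N}$$
is real, stationary and Gaussian. Draw the $\mathbf F_k$ independently from one of the priors
$$\Pi_0:\ \mathbf F_k=(1+\eta u_k)\mathbf I,\qquad\Pi_1:\ \mathbf F_k=\mathbf I+\eta(2\mathbf v_k\mathbf v_k^H-\mathbf I),$$
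where $u_k$ is uniform on $[-1,1]$ and $\mathbf v_k$ is uniform on the unit sphere of $\mathbb C^2$. In both cases $\|\boldsymbol\Sigma-\mathbf I\|_{\rm op}\le\eta$. Every draw from $\Pi_0$ makes the two series independent.

For a unit vector $\mathbf a\in\mathbb C^2$, the variable $|\mathbf a^H\mathbf v_k|^2$ is uniform on $[0,1]$; this is a form of Archimedes' theorem on the sphere. Thus $\mathbf a^H\mathbf F_k\mathbf a$ has the same law under both priors. The characteristic functions of the two mixtures therefore agree, and so do the two marginal laws of the record.

**Step 2: The link is large under $\Pi_1$.** Let $\mathbf c=(r(1),\dots,r(p),\gamma(1),\dots,\gamma(p))^\top$. Then $\boldsymbol\theta=\mathbf C^{-1}\mathbf c$ and $\|\mathbf c\|\le\eta$, so $\|\boldsymbol\theta-\mathbf c\|\le\eta^2/(1-\eta)=\eta/9$.

The entries $(\mathbf F_k)_{12}$, $k\ge1$, are independent, bounded and circularly symmetric, with mean square modulus $2\eta^2/3$. Hence
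$$\mathbb E\sum_{j=1}^p\gamma(j)^2=\frac{2\eta^2p(N-1)}{3N^2}\ge\frac{\eta^2}6\Big(1-\frac1N\Big).$$
This sum is $N^{-1}$ times the quadratic form of an $N\times N$ orthogonal projection, evaluated at these entries and their conjugates. Its variance is therefore $O(1/N)$. With probability $1-O(1/P)$ the sum exceeds $\eta^2/9$, and then $\|\boldsymbol\theta_{(2)}\|\ge\eta/3-\eta/9>1/50$. Together with Step 1, this proves (a).

**Step 3: Reduction to order $p$.** Replace each drawn process by its Yule–Walker approximation of order $p$. This is a stable BVAR($p$) process with the same covariances up to lag $p$ [18]. It has the same link, and independence of the two series is preserved. Let $\boldsymbol\Sigma_p$ be the covariance matrix of its record.

Let $\Delta_m$ be the log-determinant of the prediction error covariance of order $m$ for the original process. For $m<N$, this sequence is nonincreasing, with total decrease at most $2\log(11/9)<1/2$. By the chain rule for relative entropy,
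$$\mathcal K_p:=\mathrm{KL}\big(\mathcal N(0,\boldsymbol\Sigma)\,\|\,\mathcal N(0,\boldsymbol\Sigma_p)\big)=\frac12\sum_{m=p}^{T-1}(\Delta_p-\Delta_m)\le\frac n2(\Delta_p-\Delta_{p+n}).$$
The priors do not depend on $p\in[P,2P)$, so telescoping gives $\sum_p\mathcal K_p\le n^2/4$ for every draw. Put $\delta=n^2/P$. By Markov's inequality, all but a fraction $\sqrt\delta$ of these orders satisfy $\mathbb E_{\Pi_0}\mathcal K_p+\mathbb E_{\Pi_1}\mathcal K_p\le\sqrt\delta$.

Fix such an order. By Pinsker's inequality, the replacement moves each mixture by at most $\delta^{1/4}$ in total variation. If $\mathcal K_p$ is below a small absolute constant, the eigenvalues of $\boldsymbol\Sigma_p^{-1}\boldsymbol\Sigma$ lie in $[2/3,3/2]$, and the new law belongs to $\mathcal B(2)$. This fails with prior probability $O(\sqrt\delta)$. Discarding these draws and the exceptional draws of Step 2 proves (b). ∎

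**Corollary 1 (Phase Transition).** *Fix $M\ge2$, $0<\rho\le1/50$, $0<a<1/2$ and $0\le b\le1$. Let $n=\lceil p^a\rceil$, $s=\lceil p^b\rceil$ and $p\to\infty$. If $b<1$, then $\mathcal R(\mathcal B(M);s,\rho)\to0$. If $b=1$, the risk tends to $1$ along a set of orders of density one.*

*Proof.* The first claim follows from Theorem 1. The risk is nonincreasing in $n$, because observations can be discarded. The second claim thus follows from Theorem 2(b), applied on dyadic blocks $[P,2P)$ with $\lceil(2P)^a\rceil$ responses. ∎

### C. Discussion of the Results

**Remark 1.** Theorem 1 uses all $T$ observations. The initial values carry information about the coefficients because the process is stationary. A least squares criterion treats them as fixed regressors and discards this information. This is why the lower bounds for exogenous designs in [11] do not apply.

**Remark 2.** Theorem 1 concerns a fixed strength $\rho$ and a known bound $M$. Under sparsity, [3] also covers strengths that tend to zero. Our exponent $B$ is very large, and we do not propose (3) as a practical procedure.

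**Remark 3.** The models in Theorem 2 satisfy Assumption 1, but we do not claim that their spectral densities are bounded uniformly in $p$. Their order-$p$ GC measure is zero under $H_0$ and bounded away from zero under $H_1$. In the regimes of Theorem 2, that measure therefore has no uniformly consistent estimator.

## IV. Concluding Remarks

For well-conditioned Gaussian records and links of fixed strength, GC detection needs neither a sparse reduced model nor as many responses as the link has coefficients. It is enough that the number of responses exceeds a power of $\log T$ and that the link occupies a polylogarithmically small fraction of the record. The second condition cannot be dropped.

We have not determined the polylogarithmic factors or the optimal rate for vanishing strength. We also leave open how many responses, between about $\sqrt p$ and $p\,\mathrm{polylog}\,p$, are needed for fully dense links in an exact BVAR($p$) model.

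## Appendix A. Construction of the Lagwise Estimators

Fix $M$ and $L$, let $K=2L+2$, and let $T$ be large. Constants $C,c$ depend only on $M$ and $L$. A quantity is *negligible* if it is uniformly $O(T^{-a})$ for every $a$.

A *linear form* is $\sum_t\phi(t)x_t$ or $\sum_t\phi(t)y_t$, and $\phi$ is its *filter*. The form is *localized* on a symmetric set $E\subset\mathbb R/2\pi\mathbb Z$ if the $L^2$ norm of $\hat\phi$ outside $E$ is negligible. Covariances of complex variables are taken without conjugation. By Lemma C.1, two forms with polylogarithmic filter norms that are localized on disjoint sets have negligible covariance.

### A. Expansion in Windowed Spectra

Let $\Psi$ be the smooth step of Lemma C.2. Define a central window $\chi_0(j)=\Psi(4(T-|j|)/T)$, of *scale* $T/4$, and end windows
$$\chi_m^\pm(j)=\Psi\Big(\frac{T\mp j}m\Big)-\Psi\Big(\frac{T\mp j}{2m}\Big)$$
of scales $m=T/8,T/16,\dots$ with $m>n/4$. The window $\chi_m^\pm$ is supported where $m\le T\mp j\le4m$. There are $O(\log T)$ windows, and their sum $\Phi$ equals $1$ on $[-p,p]$.

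An *$r$-factor* is a function $\ell(\lambda)=\sum_j\chi(j)r(j)e^{-\mathrm ij\lambda}$, where $\chi$ is a window. A *$\gamma$-factor* is defined likewise. Lemmas C.1 and C.2 give $|\ell|\le C$.

Let $N=3T$ and $\Omega=(2\pi/N)\mathbb Z_N$. For a matrix $G$ indexed by $\Omega^2$, put
$$[G]_j=N^{-2}\sum_{\omega,\nu\in\Omega}e^{\mathrm ij(\omega-\nu)}G(\omega,\nu).$$

**Lemma A.1.** *For $1\le j\le p$,*
$$h_j^2=\sum_\tau c_\tau[G_\tau]_j,\qquad\sum_\tau|c_\tau|\le C(\log T)^{4L+2},$$
*where the coefficients $c_\tau$ are known. Each $G_\tau(\omega,\nu)$ is a product of at most $K$ factors $\ell_i(\lambda_i)$, with $\lambda_i=\omega+\delta_i$ or $\lambda_i=-\nu+\delta_i$ for fixed shifts $\delta_i\in\Omega$. One $\gamma$-factor depends on $\omega$ and one on $\nu$, and their windows are never end windows of opposite signs.*

*Proof.* Only lags in $[-p,p]$ enter (2), so $r$ and $\gamma$ may be replaced by $\Phi r$ and $\Phi\gamma$. All convolutions are then supported in $(-T,2T)$ and may be computed modulo $N$. Restriction to the lags $1,\dots,p$ is convolution on $\Omega$ with a Dirichlet kernel of $\ell_1$ norm $O(\log T)$.

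By induction on $L$, the transform of $\alpha^{(L)}*\Phi\gamma$ is a linear combination of products of one $\gamma$-factor and at most $L$ shifted $r$-factors. Its total absolute weight is at most $C(\log T)^{2L+1}$. Invert the transform and multiply by the complex conjugate, using $\overline{\ell(\lambda)}=\ell(-\lambda)$.

The terms whose $\gamma$-window has sign $+$ contribute nothing in total to $h_j$ when $j\le T/2$. Those with sign $-$ contribute nothing when $j\ge T/2$. The cross products of these two groups sum to zero and can be deleted. ∎

### B. Separation of Scales

Fix one product $G=G_\tau$. Let $A\ge2$ be a constant, to be chosen at the end of Appendix B, and put $\Theta_0=(\log T)^{4L+6}$. List the scales of the factors together with the number $T$. By the pigeonhole principle, there is $\Theta=\Theta_0^{A^u}$, with $0\le u\le(K+1)^2$, such that no ratio of listed numbers lies in $(\Theta,\Theta^A]$.

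The list splits into classes, with ratios at most $\Theta$ within a class and greater than $\Theta^A$ between classes. The *top class* contains $T$ and is assigned the scale $T$. Each *lower class* is assigned its smallest scale. We assume $n\ge4\Theta^3$, which holds when $B_1$ is large.

### C. The Top Class

**Lemma A.2.** *Consider at most $L+1$ factors $\ell_i(\lambda_i)$ of scale at least $T/\Theta$, at most one of which is a $\gamma$-factor. Their product has an unbiased estimator that is a polynomial in at most $C$ linear forms. Its coefficients are bounded by $C$ and do not depend on the $\lambda_i$, and its degree is twice the number of factors. Each form has filter norm at most $C\Theta$ and is localized within $3\Theta^2/T$ of the points $\pm\lambda_i$.*

*Proof.* Split each factor into real and imaginary parts. It suffices to treat real functionals $\ell_i=\sum_jb_i(j)r(j)$, $1\le i\le k$, with $b_i$ even, and possibly one more functional $\ell_0=\sum_jb_0(j)\gamma(j)$.

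Let $E_a$ be the $a\Theta^2/T$-neighborhood of the points $\pm\lambda_i$. By Lemma C.2, $|\hat b_i|\le CT$ everywhere, and $|\hat b_i|\le CTe^{-c\log^3T}$ outside $E_1$. Using the filters $a_{E,m}$ of that lemma, put
$$W=C'T\,(\hat a_{E_2,T})^2+e^{-\log^2T}.$$
For a large constant $C'$, this is a positive even trigonometric polynomial of degree less than $T$, and $2\sum_i|\hat b_i|\le W\le CT$. Moreover, $W$ is negligible outside $E_3$, and $\hat b_i/W$ is negligible outside $E_1$.

For $\varepsilon\in\{\pm1\}^k$, let $W_\varepsilon=W+\sum_{i=1}^k\varepsilon_i\hat b_i$, which lies between $W/2$ and $3W/2$. Regard transforms as Laurent series in $\zeta=e^{-\mathrm i\lambda}$. By the Fejér–Riesz theorem [19], $W_\varepsilon=u(\zeta)u(1/\zeta)$ for a real polynomial $u$ of degree less than $T$ with no zeros in the closed unit disc. The forms
$$X_\varepsilon=\sum_tu_tx_{1+t},\qquad X'_\varepsilon=\sum_tu_tx_{T-t}$$
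have the same variance $\sigma_\varepsilon=\sigma_0+\sum_{i=1}^k\varepsilon_i\ell_i$, where $\sigma_0$ does not depend on $\varepsilon$. Polarization gives
$$\prod_{i=1}^k\ell_i=\frac1{2^kk!}\sum_\varepsilon\varepsilon_1\cdots\varepsilon_k\,\sigma_\varepsilon^k .\tag{9}$$
If there is no $\gamma$-factor, replace $\sigma_\varepsilon^k$ by its unbiased estimator $X_\varepsilon^{2k}/(2k-1)!!$.

Otherwise, split $q=\hat b_0/W_\varepsilon$ into its nonnegative powers $q_+$ and its negative powers $q_-$. Define
$$v'(\zeta)=u(\zeta)q_+(\zeta),\qquad v(1/\zeta)=u(1/\zeta)q_-(\zeta).$$
The series $v'$ has no negative powers. It also equals $\hat b_0/u(1/\zeta)-u(\zeta)q_-$, which has no powers above $T-1$. So $v'$ is a real polynomial of degree less than $T$. The symmetric argument gives the same conclusion for $v$.

Put $Y_\varepsilon=\sum_tv_ty_{1+t}$ and $Y'_\varepsilon=\sum_tv'_ty_{T-t}$. The identity $\hat b_0=u(\zeta)v(1/\zeta)+v'(\zeta)u(1/\zeta)$ gives $\mathbb EX_\varepsilon Y_\varepsilon+\mathbb EX'_\varepsilon Y'_\varepsilon=\ell_0$. Therefore
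$$\mathbb E\big[X_\varepsilon^{2k+1}Y_\varepsilon+(X'_\varepsilon)^{2k+1}Y'_\varepsilon\big]=(2k+1)!!\,\sigma_\varepsilon^k\,\ell_0,$$
and (9) again yields an unbiased estimator.

Finally, on the circle we have $|u|^2=W_\varepsilon$, $|v'|^2=W_\varepsilon|q_+|^2$ and $|v|^2=W_\varepsilon|q_-|^2$. Since $|q|\le1$ and $q$ is negligible outside $E_1$, we have $\int|q_\pm|^2\le\int|q|^2\le C\Theta^2/T$. The bounds on $W$ now give the norm and localization claims. ∎

Let $U(\omega)$ and $U'(\nu)$ be these estimators for the top-class factors depending on $\omega$ and on $\nu$, respectively. An empty product is estimated by $1$.

### D. The Lower Classes

Consider a lower class of scale $m$. Its factors have end windows $\chi_i$ with scales in $[m,\Theta m]$. Divide $[0,\pi]$ into $\lfloor m/\Theta^3\rfloor$ equal intervals. A *cell* is one such interval together with its reflection. A frequency is *safe* if its distance from all interval endpoints is at least $4\Theta/m$. A fraction $O(\Theta^{-2})$ of $\Omega$ is unsafe.

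For a cell $I$, let $I^\circ$ be obtained by removing the points within $2\Theta/m$ of its endpoints, and put $a_I=a_{I^\circ,m}$. By Lemma C.2, $\hat a_I$ is negligible outside $I$, and $\hat a_I-1$ is negligible within $\Theta/m$ of every safe point of $I$.

If the class contains a $\gamma$-factor of sign $+$, put $t_0=T-\lfloor m/2\rfloor$ and $t(j)=t_0-|j|$. Otherwise put $t_0=\lfloor m/2\rfloor$ and $t(j)=t_0+|j|$. By Lemma A.1, $t(j)=t_0-j$ on the window of every $\gamma$-factor in the class. Define *anchors* and *partners* by
$$\xi_I=\sqrt m\sum_ta_I(t)\,x_{t_0+t},\qquad\eta_i=\frac1{\sqrt m}\sum_j\chi_i(j)e^{-\mathrm ij\lambda_i}\,x_{t(j)},$$
with $y$ in place of $x$ in the partner of a $\gamma$-factor. All time indices lie in $[1,T]$.

Let $f$ be the symbol of $r$ or $\gamma$ given by Lemma C.1. Since $a_I$ and $r$ are even,
$$\mathbb E\,\xi_I\eta_i=\frac1{2\pi}\int\hat\chi_i(\lambda_i-\lambda)\,\hat a_I(\lambda)f(\lambda)\,d\lambda .$$
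When $\lambda_i$ is a safe point of $I$, this equals $\ell_i(\lambda_i)$ up to a negligible error.

Define Hermite polynomials by $e^{u\xi-u^2\sigma/2}=\sum_kH_k(\xi;\sigma)u^k/k!$. Let $\sigma_I=\operatorname{Var}\xi_I$, and let $k_I$ be the number of factors of the class with $\lambda_i\in I$. Set
$$U_m^\circ=\prod_I\frac{H_{k_I}(\xi_I;\sigma_I)}{k_I!}\ \prod_{i\text{ in the class}}\eta_i .\tag{10}$$

Suppose all the $\lambda_i$ are safe, and apply Wick's formula (Lemma C.4). Pairings that join different cells are negligible, and no anchor is paired with itself. Each cell has equally many anchor copies and partners, so the copies must be matched to the partners, in $k_I!$ ways. Thus
$$\mathbb EU^\circ_m=\prod_{i\text{ in the class}}\ell_i(\lambda_i)+\text{a negligible error}.\tag{11}$$

The variance $\sigma_I$ is unknown. Let $\widetilde\sigma_I$ be the average square of all time translates of $\xi_I$ that fit in the record. There are at least $T/2$ of them. This estimator is an unbiased quadratic form whose matrix is positive semidefinite, with trace at most $C\Theta^3$ and operator norm at most $Cm/T$. Hence
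$$\operatorname{Var}\widetilde\sigma_I\le C\Theta^3m/T\le C\Theta^{3-A}.\tag{12}$$
Let $U_m$ be (10) with $\widetilde\sigma_I$ in place of $\sigma_I$.

### E. The Estimator

Let $S(\omega)$ indicate that every lower-class factor depending on $\omega$ has a frequency that is safe for its class. Define $S'(\nu)$ likewise, and set
$$Z_\tau(\omega,\nu)=S(\omega)S'(\nu)\,U(\omega)U'(\nu)\prod_{\text{lower classes}}U_m,\qquad Q_j=\operatorname{Re}\sum_\tau c_\tau[Z_\tau]_j .$$
Each factor contributes degree two, so $\deg Q_j\le2K$.

## Appendix B. Error Analysis and Proof of Proposition 1

Fix $\tau$, write $Z=Z_\tau$, and define $Z^\circ$ by using $U_m^\circ$ in place of $U_m$. We write $\Theta^{O(1)}$ for a bound whose exponent depends on $L$ but not on $A$. Such a bound absorbs constants and fixed powers of $\log T$. The Schur norm $\|\cdot\|_{\rm S}$ is defined in Lemma C.3.

**Step 1: Structure.** The *atoms* of $Z^\circ$ are the forms of Lemma A.2, the partners $\eta_i$, and, for each lower-class factor $i$, the anchor of the cell containing $\lambda_i$. There are at most $C$ atoms. An atom in a class of scale $m$ has the following properties.

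- Its filter depends on $\omega$ alone or on $\nu$ alone, and has squared norm at most $C\Theta^3$.
- It is localized within $C\Theta^3/m$ of the points $\pm\lambda_i$ of its class that depend on the same variable.
- If the class is lower, the filter is supported on a time interval of length at most $4\Theta m$ that does not depend on the frequency.

Split (10) according to which factors share a cell. There are at most $C$ such patterns. The indicator of a pattern is a product of at most $K^2$ equality indicators and their complements, so it has Schur norm at most $C$. Thus $Z^\circ$ is a sum of at most $C$ terms. Each term is a deterministic matrix of Schur norm at most $C$, multiplied entrywise by at most $2K$ atoms or Hermite polynomials of atoms.

**Step 2: Size.** The Schur norm of a function of one frequency is at most its maximum modulus. By Lemma C.4, the maxima of the atoms and of the $\widetilde\sigma_I$ have all fixed moments of size $\Theta^{O(1)}$. Submultiplicativity and (12) give
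$$\mathbb E\|Z\|_{\rm S}\le\Theta^{O(1)},\qquad\mathbb E\|Z-Z^\circ\|_{\rm S}\le\Theta^{O(1)-A/2}.\tag{13}$$
The equivalence of moments for Gaussian polynomials, followed by Lemma C.3, then gives
$$\sum_j\big(\mathbb E|[Z]_j|^2\big)^{1/2}\le C\,\mathbb E\sum_j|[Z]_j|\le\Theta^{O(1)}.\tag{14}$$

**Step 3: Bias.** Expand $\mathbb EZ^\circ$ by Wick's formula. The covariance of any two atoms, viewed as a matrix in $(\omega,\nu)$, has Schur norm at most $C\Theta^3$.

The bound is much smaller for atoms in classes of scales $m<m'$. By localization and the Cauchy–Schwarz inequality, the transform of the second filter has $L^1$ norm at most $C\Theta^3/\sqrt{m'}$. By Lemma C.1, the same bound holds for the covariance of the second atom with any single observation. The covariance of the two atoms is the inner product of the first filter with a vector of at most $C\Theta m$ such covariances. Its Schur norm is therefore at most $C\Theta^5\sqrt{m/m'}\le C\Theta^{5-A/2}$.

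All pairings that join different classes thus contribute $\Theta^{O(1)-A/2}$ in Schur norm. The remaining pairings factor over the classes. By (11) and Lemma A.2, their sum is, up to a negligible error,
$$SS'G+SS'\operatorname{Cov}\big(U(\omega),U'(\nu)\big)\prod_{i\text{ in lower classes}}\ell_i(\lambda_i).\tag{15}$$

The matrix $G$ is a product of a bounded function of $\omega$ and a bounded function of $\nu$. Each of $S,S'$ vanishes on a fraction $O(\Theta^{-2})$ of $\Omega$. The rank-one bound in Lemma C.3 gives $\sum_j|[G-SS'G]_j|\le C/\Theta$.

The second term in (15) has entries of size $\Theta^{O(1)}$. An entry is negligible unless some top-class frequency $\omega+\delta_i$ lies within $6\Theta^2/T$ of some top-class frequency $\pm(\nu-\delta_{i'})$. For each $\omega$, at most $C\Theta^2$ values of $\nu$ qualify. This term therefore contributes at most $\Theta^{O(1)}/T$ at each lag. Altogether,
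$$\Big|\sum_jw_j[\mathbb EZ^\circ-G]_j\Big|\le\frac C\Theta+\Theta^{O(1)}\Big(\Theta^{-A/2}+\frac{\|\mathbf w\|_1}T\Big).\tag{16}$$

**Step 4: Variance.** The matrix $\mathbf W(\omega,\nu)=N^{-1}\sum_jw_je^{\mathrm ij(\omega-\nu)}$ has operator norm at most $1$, and
$$\sum_jw_j[Z^\circ]_j=N^{-1}\sum_{\omega,\nu}\mathbf W(\omega,\nu)Z^\circ(\omega,\nu).$$
The gradient of this expression with respect to the data has one term for each atom. An atom with filter $\phi_\omega$ contributes
$$N^{-1}\sum_\omega b_\omega\phi_\omega,\qquad\mathbf b=(\mathbf W\circ\dot Z)\mathbf 1,$$
where $\dot Z$ is the partial derivative of $Z^\circ$ with respect to that atom and $\circ$ is the entrywise product. As in Step 2, $\mathbb E\|\dot Z\|_{\rm S}^2\le\Theta^{O(1)}$. Lemma C.3 then gives $\mathbb E\|\mathbf b\|^2\le N\Theta^{O(1)}$.

Every class has scale at least $n/4$. By localization, each row of the Gram matrix of $(\phi_\omega)_{\omega\in\Omega}$ has at most $C\Theta^3N/n$ non-negligible entries, each at most $C\Theta^3$ in modulus. Its operator norm is at most $\Theta^{O(1)}N/n$. The contribution of the atom thus has mean square norm at most $\Theta^{O(1)}/n$. Atoms depending on $\nu$ are handled symmetrically. By the Poincaré inequality,
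$$\mathbb E\Big|\sum_jw_j[Z^\circ-\mathbb EZ^\circ]_j\Big|^2\le\Theta^{O(1)}/n.\tag{17}$$

**Step 5: Summation.** By (13), (16) and (17), there is an exponent $C_0$, independent of $A$, such that
$$\mathbb E\Big|\sum_jw_j[Z-G]_j\Big|\le\frac C\Theta+\Theta^{C_0}\Big(\Theta^{-A/2}+\frac1{\sqrt n}+\frac{\|\mathbf w\|_1}T\Big).$$
Choose $A=2C_0+2$, multiply by $|c_\tau|$, and sum over $\tau$. Since $\Theta\ge\Theta_0$, the first two terms total $O(\log^{-4}T)$, which is at most $1/\log T$ for large $T$. Every value of $\Theta$ is bounded by one fixed power of $\log T$. A large enough $B_1$ therefore gives (5). The same summation applied to (14) gives (4). ∎

## Appendix C. Technical Lemmas

The following facts are standard.

**Lemma C.1 (Bounded Symbols; see [20]).** *Let $(c(t-t'))$ be a $T\times T$ Toeplitz matrix of operator norm at most $M$. There is a function $f$ with $|f|\le3M$ and $c(j)=(2\pi)^{-1}\int f(\lambda)e^{\mathrm ij\lambda}d\lambda$ for $|j|<T$. Consequently, under Assumption 1, linear forms with filters $\phi,\phi'$ have covariance at most $C\int|\hat\phi(-\lambda)\hat\phi'(\lambda)|\,d\lambda$ in modulus.*

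*Proof.* Split $c(j)$ using the weights $1-|j|/T$, $\max(j,0)/T$ and $\max(-j,0)/T$. The first part has a Fejér mean, bounded by $M$, as its symbol. The other two weights are translates of the positive definite tent function, so they give triangular Toeplitz matrices of norm at most $M$. By the Carathéodory–Fejér theorem, each of these has a symbol bounded by $M$. For the consequence, apply this to the four blocks of $\boldsymbol\Sigma$. ∎

**Lemma C.2 (Smooth Cutoffs).** *Let $\Psi$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\Psi'(u)$ proportional to $e^{-1/((u-1)(2-u))}$ on $(1,2)$. A window of scale $m\ge1$ satisfies*
$$|\hat\chi(\lambda)|\le Cm\,e^{-c\sqrt{m|\lambda|}},\qquad|\lambda|\le\pi .$$
*For a symmetric union of arcs $E$, the filter*
$$a_{E,m}(t)=\big(1-\Psi(8|t|/m)\big)\,\frac1{2\pi}\int_Ee^{\mathrm it\lambda}d\lambda$$
*is real, even and supported in $|t|<m/4$. It satisfies $|\hat a_{E,m}|\le C$ everywhere, and $|\hat a_{E,m}-\mathbb 1_E|\le Ce^{-c\sqrt\Theta}$ at distance at least $\Theta/m$ from the boundary of $E$.*

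*Proof.* The bump $\Psi'$ is of Gevrey order two, so its Fourier transform is $O(e^{-c\sqrt{|\xi|}})$. Rescaling and Poisson summation give the first bound. The function $\hat a_{E,m}$ is the convolution of $\mathbb 1_E$ with a kernel of mean one that obeys the same bound. ∎

**Lemma C.3 (Schur Norm; see [21, Ch. 5]).** *For a matrix $G$ on $\Omega^2$, let $\|G\|_{\rm S}$ be the infimum of $\max_\omega\|a_\omega\|\max_\nu\|b_\nu\|$ over Hilbert space factorizations $G(\omega,\nu)=\langle a_\omega,b_\nu\rangle$. This is a norm, it is submultiplicative for entrywise products, and it is at most $\sqrt N\max|G|$. An indicator $\mathbb 1\{F(\omega)=F'(\nu)\}$ has norm at most $1$. For any matrix $\mathbf W$, $\|\mathbf W\circ G\|_{\rm op}\le\|\mathbf W\|_{\rm op}\|G\|_{\rm S}$. Every factorization satisfies*
$$\sum_{j=1}^p|[G]_j|\le\Big(\frac1N\sum_\omega\|a_\omega\|^2\Big)^{1/2}\Big(\frac1N\sum_\nu\|b_\nu\|^2\Big)^{1/2}.$$
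*In particular, $\sum_j|[G]_j|\le\|G\|_{\rm S}$.*

The displayed bound follows from the Cauchy–Schwarz inequality and Parseval's identity.

**Lemma C.4 (Gaussian Polynomials; see [22]).** *Under Assumption 1, a polynomial $Q(\mathbf z)$ of degree at most $d$ satisfies*
$$\operatorname{Var}Q\le M\,\mathbb E\|\nabla Q\|^2,\qquad\mathbb E\|\nabla Q\|^2\le dM\,\mathbb E|Q|^2,\qquad\|Q\|_{L^q}\le C_d\,q^{d/2}\|Q\|_{L^1}\quad(q\ge2).$$
*Hence, for fixed $q$, the maximum modulus of $O(T)$ such polynomials has $L^q$ norm at most a constant times $(\log T)^{d/2}$ times their largest $L^2$ norm.*

*Wick's formula states that, for centered jointly Gaussian $\xi_a$, the expectation of $\prod_aH_{k_a}(\xi_a;\mathbb E\xi_a^2)$ is a sum of products of covariances. The sum runs over the perfect matchings of $k_a$ copies of each index $a$ in which no two copies of the same index are matched.*
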